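# On the Convergence and the Cost of the Incomplete Oblique Projections Method for Box Constrained Least Squares Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper strengthens the convergence theory of BIOP, the incomplete oblique projections algorithm of Scolnik, Echebest and Guardarucci for box constrained least squares. Its iterates were known to converge when the box is bounded and the solution is unique. We prove convergence for every matrix, every box, bounded or not, and every steering sequence of the inner HLWB iteration, provided that the number of inner iterations tends to infinity, however slowly. This requires neither summable errors nor a descent test. For a class of steering sequences containing the usual choice $1/(j+1)$, the original acceptance test gives global linear convergence of the outer iterates, with an explicit factor. Within the family $\alpha/(j+\alpha)$, linear convergence is guaranteed exactly when $\alpha\ge1$. With the usual parameters, on every inconsistent problem that is not solved in finitely many steps, the error has the exact order of the reciprocal of the accumulated number of inner iterations.

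*Keywords:* Inconsistent systems, box constraints, incomplete projections, HLWB algorithm, rate of convergence.

*MSC:* 65F10, 65K05, 90C25

## 1. Introduction

Linear models in tomography and related fields usually have noisy data, a rank deficient matrix, and physical bounds on the unknowns. They lead to the problem

$$\min_{x\in\mathcal B} f(x),\qquad f(x)=\|Ax-b\|_{D_m}^2, \tag{1}$$

where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $D_m$ is diagonal and positive definite, and $\mathcal B=\{x\in\mathbb R^n: l_i\le x_i\le u_i,\ i=1,\dots,n\}$ is nonempty. We allow infinite bounds and make no assumption on the shape or the rank of $A$.

Scolnik, Echebest and Guardarucci [11], continuing the work in [12], treat (1) as the search for a closest pair of points of

$$\mathcal P^b=\{[x;r]: x\in\mathcal B,\ Ax-r=b\},\qquad \mathcal Q^b=\{[x;0]:x\in\mathcal B\}, \tag{2}$$

in the norm induced by $D=\operatorname{diag}(I_n,D_m)$. With exact projections their scheme is the following.

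**Algorithm 1.** (*Exact Alternating Scheme*) Given $x^k\in\mathcal B$, project $q^k=[x^k;0]$ onto $\mathcal P^b$, that is, compute

$$x^{k+1}=\operatorname*{argmin}_{z\in\mathcal B}\ \{\|z-x^k\|^2+f(z)\}. \tag{3}$$

The BIOP algorithm of [11] replaces this projection by $j_k$ steps of the simultaneous Halpern–Lions–Wittmann–Bauschke (HLWB) method [4], with steering parameters $\sigma_j$. An acceptance test determines $j_k$. The main result, [11, Lemma 3], says that for a bounded box all limit points solve (1), and that the sequence converges if the solution is unique. No rate is given.

Since (3) is a proximal step, one may turn to the theory of inexact proximal and descent methods. That theory asks for summable errors [10], or for a relative bound on the error in the optimality conditions [2, 8, 13]. The BIOP test checks descent and infeasibility, and neither requirement is built into it.

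The closest result on truncated HLWB projections without uniqueness is due to Aharoni, Censor and Jiang [1]. For a cyclic scheme on two polyhedra they prove convergence when the sweep lengths $j_k$ are nondecreasing, tend to infinity, and satisfy

$$\sup_{k_0}\sum_{k>k_0}\ \prod_{j_{k_0}<j\le j_k}(1-\sigma_j)<\infty.$$

For $\sigma_j=1/(j+1)$ this permits geometric growth of $j_k$ but excludes $j_k=k^p$. They leave open whether the condition can be removed. The simultaneous scheme of Censor, Mansour and Reem [5] assumes uniqueness. For a single projection under a linear error bound, Barros, Guigues, Behling and Santos [3] obtain infeasibility $O(\sigma_j)$ and error $O(\sigma_j^{1/2})$ for suitable steering sequences. These are upper bounds only, so they do not estimate the error in terms of the observed infeasibility.

We prove the following for BIOP, whenever it does not reach a solution in finitely many steps.

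- The whole sequence converges for every steering sequence as soon as $j_k\to\infty$ (Theorem 1). For positive steering parameters, the test of [11] enforces this. Thus BIOP needs no uniqueness, no bounded box and no growth condition. The algorithm of [1] is a different one, and we do not settle the question asked there.
- If $0\le1/\sigma_j-1/\sigma_{j-1}\le1$ for $j\ge1$, with $\sigma_0=1$, the convergence is globally linear (Theorem 2). The factor is independent of $b$, of the bounds and of the starting point. The upper constant $1$ cannot be increased (Theorem 4).
- With the parameters used in [11], the error on an inconsistent problem has exact order $1/N$, where $N$ is the accumulated number of inner iterations (Theorem 3).

Section 2 studies a single projection. Section 3 describes BIOP and analyzes its convergence, and Section 4 gives the example that proves sharpness.

**Notations.**

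- Replacing $A,b,r$ by $D_m^{1/2}A$, $D_m^{1/2}b$, $D_m^{1/2}r$ turns the $D$-norm into the Euclidean norm and the oblique projections into orthogonal ones. It does not change the iterates $x^k$. We therefore take $D=I$ from now on.
- $\|y\|_M^2=y^TMy$. The $i$-th row of $A$ is $\mathbf a_i^T$, and $\mathbf e_i$ is a coordinate vector.
- $P_X$ is the orthogonal projection onto $X$, and $\operatorname{ri}X$ is the relative interior of $X$.
- $\mathcal L$ is the solution set of (1), $f^*$ is the optimal value, and $\delta(x)=\operatorname{dist}(x,\mathcal L)$.
- $C=\mathcal P^b$. For $x\in\mathcal B$ we write $q=[x;0]$, $\hat p=[\hat x;\hat r]=P_C(q)$ and $d=d(x)=\|q-\hat p\|$.

## 2. Some Basic Estimates

The polyhedron $A\mathcal B$ is closed and convex. Hence $\mathcal L\ne\emptyset$, all solutions have the same residual $r^*$, and $\mathcal L=\{x\in\mathcal B:Ax-b=r^*\}$. We call the problem inconsistent if $r^*\neq0$.

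Hoffman's theorem [7] bounds the distance to the solution set of a consistent linear system of equations and inequalities by a multiple of the constraint violation. The multiple depends only on the coefficient matrix. There are finitely many patterns of finite bounds, so there is $\mu>0$, depending only on $A$, such that

$$f(x)-f^*\ \ge\ \|Ax-b-r^*\|^2\ \ge\ \mu\,\delta(x)^2\qquad(x\in\mathcal B). \tag{4}$$

The first inequality holds because $\langle r^*,Ax-b-r^*\rangle\ge0$. Put $\rho=(1+\mu)^{-1/2}$. We begin with some standard properties of the exact step.

**Lemma 1.** *Let $x\in\mathcal B$ and $p=[x;Ax-b]$. Then*

(i) $\|r^*\|\le d\le\|r^*\|+\delta(x)$ *and* $d^2+\|p-\hat p\|^2\le f(x)$;

(ii) $\|\hat x-x\|\le\delta(x)$ *and* $\delta(\hat x)\le\rho\,\delta(x)$;

(iii) $d^2-f^*\le (f(x)-f^*)/(1+\mu)$.

*Proof.* Let $\bar x=P_{\mathcal L}(x)$. We have $d^2=\|\hat x-x\|^2+f(\hat x)$, and $\|c-q\|^2\ge d^2+\|c-\hat p\|^2$ for $c\in C$. The choices $c=p$ and $c=[\bar x;r^*]$ give (i). With (4), the second choice also gives $\delta(x)^2\ge\|\hat x-x\|^2+(1+\mu)\delta(\hat x)^2$, which proves (ii). Finally, compare $\hat x$ with $(1-s)x+s\bar x$, where $s=\mu/(1+\mu)$:

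$$d^2-f^*\le s^2\delta(x)^2+(1-s)(f(x)-f^*)-s(1-s)\|A(x-\bar x)\|^2\le(1-s)(f(x)-f^*).\qquad\square$$

The set $C$ is the intersection of the sets

$$C_i=\{[z;v]:\mathbf a_i^Tz-v_i=b_i\}\quad(i\le m),\qquad C_{m+i}=\{[z;v]:l_i\le z_i\le u_i\}\quad(i\le n).$$

Let $P_i=P_{C_i}$. Fix weights $w_i>0$ with sum one, and put $T=\sum_iw_iP_i$. Then $T=I-\nabla\phi$, where $\phi(y)=\frac12\sum_iw_i\operatorname{dist}(y,C_i)^2$ is convex and has a $1$-Lipschitz gradient.

**Definition 1** ([11]). *For $y=[z;v]$, let $P^r(y)=[P_{\mathcal B}(z);\,AP_{\mathcal B}(z)-b]\in C$.*

Each $C_i$ has the form $\{y:\langle\mathbf n_i,y\rangle\in\Lambda_i\}$, where $\Lambda_i$ is a closed interval and

$$\mathbf n_i=[\mathbf a_i;-\mathbf e_i]/\sqrt{1+\|\mathbf a_i\|^2}\quad (i\le m),\qquad \mathbf n_{m+i}=[\mathbf e_i;0]\quad(i\le n).$$

These unit vectors form a basis of $\mathbb R^{n+m}$. Thus $M=\sum_iw_i\mathbf n_i\mathbf n_i^T$ is positive definite with trace one. Its smallest eigenvalue $\lambda$ satisfies $\lambda\le1/2$ and $\lambda I\preceq M\preceq I$.

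For every $i$, the number $\langle\mathbf n_i,P^r(y)\rangle$ is the point of $\Lambda_i$ nearest to $\langle\mathbf n_i,y\rangle$. Therefore $P^r$ *is the projection onto $C$ in the $M$-norm*, and

$$\phi(y)=\tfrac12\|y-P^r(y)\|_M^2. \tag{5}$$

Since projections are firmly nonexpansive, we also have

$$\|Ty-Ty'\|^2\le\|y-y'\|^2-\sum_iw_i\|(y-P_iy)-(y'-P_iy')\|^2. \tag{6}$$

**Definition 2.** *A steering sequence is a sequence $\{\sigma_j\}_{j\ge1}$ with*

$$0\le\sigma_j<1,\qquad\sigma_j\to0,\qquad\textstyle\sum_j\sigma_j=\infty. \tag{7}$$

*We call it slow if its terms are positive and, with $\sigma_0=1$,*

$$0\le 1/\sigma_j-1/\sigma_{j-1}\le1\qquad(j\ge1). \tag{8}$$

The sequences $(j+1)^{-a}$ with $0<a\le1$, and $\alpha/(j+\alpha)$ with $\alpha\ge1$, are slow. If $\theta_j=(1-\sigma_j)\sigma_{j-1}/\sigma_j$, then (8) says that $1-\sigma_j\le\theta_j\le1$. We do not need the bounded variation condition imposed in [11].

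**Algorithm 2.** (*Simultaneous HLWB*)

*Initialization:* Given $x\in\mathcal B$, set $y_0=q=[x;0]$.

*Iterative step:* For $j\ge1$, set $y_j=\sigma_jq+(1-\sigma_j)Ty_{j-1}$.

We write $y_j(x)=[z_j(x);v_j(x)]$ when the dependence on $x$ matters, and we put $g=q-\hat p$. Thus $\langle g,c-\hat p\rangle\le0$ for $c\in C$. By induction, $\|y_j-\hat p\|\le d$.

The next lemma is a form of the error bound argument of [3] that is uniform in $x$.

**Lemma 2.** *For a steering sequence define $\kappa_0=\epsilon_0=1$ and*

$$\kappa_j=\sigma_j+\sqrt{1-\lambda}\,\kappa_{j-1},\qquad\epsilon_j^2=(1-\sigma_j)\epsilon_{j-1}^2+2\sigma_j\kappa_j .$$

*Then $\kappa_j\to0$ and $\epsilon_j\to0$. For every $x\in\mathcal B$, $\operatorname{dist}(y_j,C)\le\kappa_jd$ and $\|y_j-\hat p\|\le\epsilon_jd$.*

*Proof.* Clearly $\kappa_j\to0$. Given $\eta>0$, for large $j$ we have $\epsilon_j^2-\eta\le(1-\sigma_j)(\epsilon_{j-1}^2-\eta)$. Hence $\epsilon_j\to0$, by (7).

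By (5) and (6) with $y'=P_C(y)$, we have $\operatorname{dist}(Ty,C)^2\le(1-\lambda)\operatorname{dist}(y,C)^2$. Convexity of the distance now gives the first bound. The second follows from

$$\|y_j-\hat p\|^2\le(1-\sigma_j)^2\|y_{j-1}-\hat p\|^2+2\sigma_j\langle g,y_j-\hat p\rangle$$

and $\langle g,y_j-\hat p\rangle\le d\operatorname{dist}(y_j,C)$. $\square$

For slow sequences the infeasibility also has a lower bound. Its proof uses only that the $C_i$ are closed and convex.

**Lemma 3.** *If the steering sequence is slow, then $\operatorname{dist}(y_j,C)\ge\sigma_jd$ for all $j\ge1$.*

*Proof.* Translate so that $q=0$. Define

$$s_j^i=y_j-P_iy_j,\qquad \bar s_j=\sum_iw_is_j^i=y_j-Ty_j,\qquad \nu_j=\sigma_j^{-1}\Big(\sum_iw_i\|s_j^i-\bar s_j\|^2\Big)^{1/2},$$

and let $\Phi(y)=\|y\|^2-\langle y,\hat p\rangle$. We claim that $\Phi(Ty_j)\le-\frac12\sigma_j\nu_j^2$ for $j\ge0$.

For $j=0$, averaging the inequalities $\langle s_0^i,\hat p+s_0^i\rangle\le0$ gives $\Phi(Ty_0)\le-\nu_0^2$.

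Let $j\ge1$. The point $\sigma_j\hat p+(1-\sigma_j)P_iy_{j-1}$ lies in $C_i$, so the characterization of $P_iy_j$ gives

$$\big\langle s_j^i,\ \sigma_j\hat p+s_j^i-(1-\sigma_j)(s_{j-1}^i-\bar s_{j-1})\big\rangle\le0.$$

Average over $i$, divide by $\sigma_j^2$, and apply the Cauchy–Schwarz inequality to the centered vectors. This yields

$$\Phi(-\bar s_j/\sigma_j)\le-\nu_j^2+\theta_j\nu_j\nu_{j-1}.$$

Now $Ty_j=(1-\sigma_j)Ty_{j-1}+\sigma_j(-\bar s_j/\sigma_j)$ and $\Phi$ is convex. By the induction hypothesis,

$$\Phi(Ty_j)\le-\sigma_j\big(\tfrac12\theta_j\nu_{j-1}^2-\theta_j\nu_j\nu_{j-1}+\nu_j^2\big)\le-\sigma_j(1-\tfrac12\theta_j)\nu_j^2 .$$

Since $\theta_j\le1$, the claim follows.

In particular $\Phi(Ty_{j-1})\le0$, so $\|Ty_{j-1}\|\le\|\hat p\|=d$. Thus $\|y_j-q\|\le(1-\sigma_j)d$, and $\operatorname{dist}(y_j,C)\ge d-\|y_j-q\|\ge\sigma_jd$. $\square$

**Lemma 4.** *Let the steering sequence be slow, and put $K=3/\lambda^3$. For all $x\in\mathcal B$ and $j\ge1$,*

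(i) $\|y_j-\hat p\|\le2\sigma_jd/\lambda$;

(ii) $\|P^r(y_j)-\hat p\|^2\le\|P^r(y_j)-q\|^2-d^2\le K\sigma_j^2d^2$;

(iii) $\|\sigma_j^{-1}M(y_j-P^r(y_j))-g\|^2\le4\sigma_jd^2/\lambda^2$.

*Proof.* Let $\bar\xi=M^{-1}g$ and $R=\|\bar\xi\|\le d/\lambda$. Since $M\bar\xi$ is normal to $C$ at $\hat p$, we have $P^r(\hat p+s\bar\xi)=\hat p$ for $s\ge0$. For $t>0$ and $y=\hat p+\xi/t$, define

$$\begin{aligned}\psi_t(\xi)&=t^2\phi(y)-\langle g,\xi\rangle+\tfrac12\|\bar\xi\|_M^2\\&=\tfrac12\|t(y-P^r(y))-\bar\xi\|_M^2+t\langle g,\hat p-P^r(y)\rangle .\end{aligned} \tag{9}$$

The two expressions agree by (5). Both terms in the second are nonnegative, and $\psi_t(\bar\xi)=0$. Moreover $t^2\phi(y)=\frac12\sum_iw_i\operatorname{dist}(\xi,t(C_i-\hat p))^2$. Hence $\psi_t$ is convex, has a $1$-Lipschitz gradient, and is nonincreasing in $t$.

The gradient step

$$S_t(\xi)=\xi-\nabla\psi_t(\xi)=g+t\,(T(\hat p+\xi/t)-\hat p)$$

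is nonexpansive and fixes $\bar\xi$. For every $\zeta$ it satisfies the usual inequality

$$\psi_t(S_t(\xi))\le\psi_t(\xi)-\tfrac12\|\nabla\psi_t(\xi)\|^2\le\psi_t(\zeta)+\tfrac12\|\zeta-\xi\|^2. \tag{10}$$

Put $\xi_j=(y_j-\hat p)/\sigma_j$ and $t_j=1/\sigma_j-1$. The $t_j$ are nondecreasing, and Algorithm 2 becomes

$$\xi_0=g,\qquad \xi_j=S_{t_j}(\theta_j\xi_{j-1}).$$

We have $\|\xi_0-\bar\xi\|=\|(I-M)\bar\xi\|\le R$, and

$$\|\xi_j-\bar\xi\|\le\|\theta_j\xi_{j-1}-\bar\xi\|\le\theta_j\|\xi_{j-1}-\bar\xi\|+(1-\theta_j)R.$$

So $\|\xi_j-\bar\xi\|\le R$ for all $j$, which proves (i).

Next we show that $\Psi_j=\psi_{t_j}(\xi_j)\le2\sigma_jR^2$. For $j=1$, (10) with $\zeta=\bar\xi$ gives $\Psi_1\le R^2/2$, and $\sigma_1\ge1/2$ by (8). For $j\ge2$, take $s=(1-\sigma_j)^2\le\theta_j$ and $\zeta=s\xi_{j-1}+(1-s)\bar\xi$. Then

$$\|\zeta-\theta_j\xi_{j-1}\|=\|(1-\theta_j)\bar\xi-(\theta_j-s)(\xi_{j-1}-\bar\xi)\|\le(1-s)R\le2\sigma_jR.$$

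By (10), convexity and monotonicity in $t$,

$$\Psi_j\le(1-\sigma_j)^2\Psi_{j-1}+2\sigma_j^2R^2.$$

Since $(1-\sigma_j)\sigma_{j-1}\le\sigma_j$, the induction is complete.

It follows that $\psi_{1/\sigma_j}(\xi_j)\le2\sigma_jR^2$. For these arguments $y=y_j$ in (9). The first term of its second line gives (iii), because $\|M\xi\|\le\|\xi\|_M$. The second term gives $\langle g,\hat p-P^r(y_j)\rangle\le2\sigma_j^2R^2$. As $P^r$ is nonexpansive in the $M$-norm,

$$\lambda\|P^r(y_j)-\hat p\|^2\le\|y_j-\hat p-\sigma_j\bar\xi\|_M^2\le\sigma_j^2R^2.$$

Therefore

$$\|P^r(y_j)-q\|^2-d^2=\|P^r(y_j)-\hat p\|^2+2\langle g,\hat p-P^r(y_j)\rangle\le(\lambda^{-1}+4)\sigma_j^2R^2 .$$

The inner product is nonnegative and $\lambda\le1/2$, so (ii) follows. $\square$

## 3. The Incomplete Oblique Projections Algorithm

For $x^k\in\mathcal B$ put $p^k=[x^k;Ax^k-b]$, $q^k=[x^k;0]$, $\hat p^k=[\hat x^k;\hat r^k]=P_C(q^k)$, $d_k=d(x^k)$ and $\delta_k=\delta(x^k)$.

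The following test is that of [11], where $\gamma<1$ and $\beta_k\to0$. We allow arbitrary positive parameters.

**Definition 3.** *Acceptance Condition. Given $\beta_k>0$ and $\gamma>0$, an index $j\ge1$ is acceptable at $x^k$ if the iterates $y_j=y_j(x^k)$ satisfy*

$$\|y_j-Ty_{j-1}\|\le\beta_k\|q^k-Ty_{j-1}\|, \tag{11}$$

$$\|P^r(y_j)-q^k\|^2<\|p^k-q^k\|^2,\qquad\|P^r(y_j)-y_j\|^2\le\gamma\|P^r(y_j)-p^k\|^2. \tag{12}$$

**Lemma 5** (cf. [11, Lemma 1]). *If $x^k\notin\mathcal L$, then (11) is equivalent to $\sigma_j\le\beta_k$, and all sufficiently large $j$ are acceptable.*

*Proof.* The left side of (11) equals $\sigma_j\|q^k-Ty_{j-1}\|$. Suppose that $Ty_{j-1}=q^k$. Then (6) with $y'=\hat p^k$ gives $d_k^2\le d_k^2-2\phi(y_{j-1})$. So $q^k=y_{j-1}\in C$ and $f(x^k)=0$, a contradiction. This proves the equivalence.

By Lemma 1(ii), $\hat p^k\ne p^k$, and hence $d_k<\|p^k-q^k\|$. Both $y_j$ and $P^r(y_j)$ tend to $\hat p^k$, so (12) holds for large $j$. $\square$

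**Algorithm 3.** (*BIOP* [11])

**Initialization:** Choose $x^0\in\mathcal B$, a steering sequence, $\gamma>0$ and positive numbers $\beta_k$.

**Iterative Step:**

- If $x^k\in\mathcal L$, stop.
- Run Algorithm 2 from $q^k$ up to the first acceptable index $j_k$.
- Set $p^{k+1}=P^r(y_{j_k}(x^k))$, that is,

$$x^{k+1}=P_{\mathcal B}(z_{j_k}(x^k)). \tag{13}$$

The practical stopping tolerance of [11] is omitted, and we consider infinite runs.

### 3.1. Convergence of the whole sequence

In this subsection $\{\sigma_j\}$ is any steering sequence, $\{j_k\}$ is any sequence of positive integers tending to infinity, and $\{x^k\}$ is given by (13) from $x^0\in\mathcal B$. The acceptance condition is not used.

Lemmas 1 and 2 give

$$\|z_t(x)-x\|\le\delta(x)+\epsilon_t(\delta(x)+\|r^*\|)\qquad(x\in\mathcal B,\ t\ge0). \tag{14}$$

**Lemma 6.** *We have $\delta_k\to0$, $\|x^{k+1}-x^k\|\to0$ and $\sup_{t,k}\|z_t(x^k)-x^k\|<\infty$.*

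*Proof.* Since $\|x^{k+1}-\hat x^k\|\le\epsilon_{j_k}d_k$, Lemma 1 gives $\delta_{k+1}\le(\rho+\epsilon_{j_k})\delta_k+\epsilon_{j_k}\|r^*\|$. Thus $\delta_k\to0$. The other assertions follow from (14). $\square$

It remains to exclude an endless drift along $\mathcal L$. Let $W=\operatorname{diag}(w_{m+1},\dots,w_{m+n})$, and define

$$\Pi_j=\prod_{t=1}^j(1-\sigma_t),\qquad G_t(x)=W\big(z_t(x)-P_{\mathcal B}(z_t(x))\big),\qquad F_j(x)=\sum_{t=0}^{j-1}\Pi_t^{-1}G_t(x),$$

with $\Pi_0=1$ and $F_0=0$. The damping of tangential drift by products of the factors $1-\sigma_t$ was used in [1]. The additional fact we use is that the drift is governed by a monotone map.

**Lemma 7.** *Each map $y_j(\cdot)$ is nonexpansive. For $x,x'\in\mathcal B$:*

(i) *if $h\in\ker A$, then $\langle z_j(x)-x,h\rangle=-\Pi_j\langle F_j(x),h\rangle$;*

(ii) *if $x-x'\in\ker A$, then*

$$\langle F_j(x)-F_j(x'),x-x'\rangle\ge\tfrac12\sum_{t<j}\Pi_t^{-1}\|G_t(x)-G_t(x')\|^2;$$

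(iii) *if $x-x'\in\ker A$ and $G_t(x)=G_t(x')$ for all $t$, then for all $t$ we have $z_t(x)-x=z_t(x')-x'$, and $G_t(x)_i=0$ whenever $x_i\ne x'_i$.*

*Proof.* From $y_j-q=(1-\sigma_j)(y_{j-1}-q-\nabla\phi(y_{j-1}))$ we obtain

$$y_j-q=-\Pi_j\sum_{t<j}\Pi_t^{-1}\nabla\phi(y_t),\qquad\nabla\phi(y_t)=\sum_{i\le m}w_i(y_t-P_iy_t)+[G_t(x);0]. \tag{15}$$

If $Ah=0$, then $[h;0]$ is orthogonal to $\mathbf n_1,\dots,\mathbf n_m$. This proves (i).

Let $h=x-x'$. Using (6), convexity of $\|\cdot\|^2$ and $w_i\ge w_i^2$, we get by induction

$$\|y_j(x)-y_j(x')\|^2-\|h\|^2\le-\Pi_j\sum_{t<j}\Pi_t^{-1}\|G_t(x)-G_t(x')\|^2.$$

This proves nonexpansiveness. The left side is at least $2\langle z_j(x)-z_j(x')-h,h\rangle$, so (ii) follows from (i).

For (iii), note that $y-P_iy$, $i\le m$, does not change when $[h;0]$ is added to $y$. Hence (15) gives $y_t(x)-y_t(x')=[h;0]$ by induction. The last assertion holds because the scalar function $s\mapsto s-P_{[l_i,u_i]}(s)$ takes each nonzero value at most once. $\square$

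For a subspace $V\subset\ker A$, let $I_V$ be the set of indices $i$ such that $h_i\ne0$ for some $h\in V$. The following sign rule holds coordinate by coordinate. If $h\in V$ and $l_i\le z_i-h_i\le u_i$ for all $i\in I_V$, then

$$(z-P_{\mathcal B}(z))_i\,h_i\ge0\qquad(i=1,\dots,n). \tag{16}$$

For $c\in\mathbb R^n$ put

$$U_k(c)=\|P_V(x^k-c)\|^2,\qquad h^k(c)=P_V\big(\tfrac12(x^k+x^{k+1})-c\big).$$

**Lemma 8.** *Suppose that $0\le J\le j_k$ and*

$$l_i\le\big(z_t(x^k)-h^k(c)\big)_i\le u_i\qquad(i\in I_V,\ t\ge J). \tag{17}$$

*Then*

$$U_{k+1}(c)\le U_k(c)-2\Pi_{j_k}\langle F_J(x^k),h^k(c)\rangle. \tag{18}$$

*Proof.* Write $h=h^k(c)$. By (13) and Lemma 7(i),

$$\tfrac12(U_{k+1}(c)-U_k(c))=\langle x^{k+1}-x^k,h\rangle=-\Pi_{j_k}\langle F_{j_k}(x^k),h\rangle-\langle W^{-1}G_{j_k}(x^k),h\rangle .$$

By (16), every term involving $G_t$ with $t\ge J$ contributes a nonpositive amount. $\square$

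**Lemma 9.** *The sequence $\{x^k\}$ is bounded.*

*Proof.* The polyhedron $\mathcal L$ is the sum of a polytope and its recession cone $\mathcal R\subset\ker A$. Take $V=\operatorname{span}\mathcal R$. By Lemma 6, $(I-P_V)x^k$ is bounded, and therefore so is $z_t(x^k)-h^k(0)$, uniformly in $t$ and $k$.

Choose $\bar h\in\operatorname{ri}\mathcal R$, and let $i\in I_V$. If $l_i$ is finite, the $i$-th coordinate is nonnegative and not identically zero on $\mathcal R$, so $\bar h_i>0$. Similarly, $\bar h_i<0$ if $u_i$ is finite. In particular, at most one of these bounds is finite.

For $c=s\bar h$ we have $z_t(x^k)-h^k(c)=s\bar h+z_t(x^k)-h^k(0)$. Hence, for large $s$, (17) holds with $J=0$ for every $k$. By (18), $U_k(c)$ is nonincreasing, so $P_Vx^k$ is bounded too. $\square$

The next lemma produces a set that attracts the drift. Some care is needed because the $F_j$ are not known to be uniformly bounded near the relative boundary of $\mathcal L$.

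**Lemma 10.** *Let $X\subset\mathcal L$ be nonempty, compact and convex. There is a nonempty compact set $Z\subset X$, on which every $G_t$ is constant, with the following property. For each $\eta>0$ there are $\chi>0$ and a compact set $Z'\subset\operatorname{ri}X$, at Hausdorff distance at most $\eta$ from $Z$, such that for all sufficiently large $J$,*

$$\langle F_J(x),x-c\rangle\ge\chi\qquad\text{for all }c\in Z'\text{ and all }x\in X\text{ with }\operatorname{dist}(x,Z)\ge\eta .$$

*Proof.* Let $V=\operatorname{span}(X-X)\subset\ker A$, and let $Y\subset\operatorname{ri}X$ be compact. For $i\in I_V$, the $i$-th coordinate is nonconstant on $X$. On $Y$ it therefore stays at a positive distance from $l_i$ and $u_i$. By (14), $\|z_t(a)-a\|\le\epsilon_t\|r^*\|$ for $a\in X$. So there is $J(Y)$ such that $l_i\le(c+z_t(a)-a)_i\le u_i$ for $i\in I_V$, $a\in X$, $c\in Y$ and $t\ge J(Y)$. Using (16), and also the choice $a=c$, we get

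$$\langle G_t(a),a-c\rangle\ge0,\qquad P_VG_t(c)=0\qquad(a\in X,\ c\in Y,\ t\ge J(Y)). \tag{19}$$

We use the classical existence argument for variational inequalities [6]. By Brouwer's theorem, the map $x\mapsto P_X(x-F_j(x))$ has a fixed point $s^j\in X$. It satisfies $\langle F_j(s^j),c-s^j\rangle\ge0$ for all $c\in X$. By (19), $\langle F_J(s^j),c-s^j\rangle\ge0$ whenever $c\in Y$ and $j\ge J\ge J(Y)$.

Fix a limit point $s$ of $\{s^j\}$, independently of $Y$, and define

$$Z=\{a\in X:G_t(a)=G_t(s)\text{ for all }t\}.$$

For $a\in Z$, Lemma 7(iii) shows that $F_J(a)=F_J(s)$ is orthogonal to $a-s$. Passing to the limit in $j$, we obtain

$$\langle F_J(a),c-a\rangle\ge0\qquad(a\in Z,\ c\in Y,\ J\ge J(Y)). \tag{20}$$

Fix $c^0\in\operatorname{ri}X$. By (19), $P_VF_J(c^0)$ is eventually constant in $J$. Hence Lemma 7(ii) gives a constant $H\ge0$ with

$$\langle F_J(x),x-c^0\rangle\ge\langle F_J(c^0),x-c^0\rangle\ge-H\qquad(x\in X,\ J\ge0).$$

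The functions $\Theta_J(x)=\frac12\sum_{t<J}\Pi_t^{-1}\|G_t(x)-G_t(s)\|^2$ are continuous and nondecreasing in $J$. At each point of $X\setminus Z$ they are eventually positive. By compactness, there are $\chi>0$ and $J_0$ such that $\Theta_J(x)\ge4\chi$ whenever $J\ge J_0$, $x\in X$ and $\operatorname{dist}(x,Z)\ge\eta$.

Choose $\tau\in(0,\frac12]$ with $2\tau H\le\chi$ and $\tau\operatorname{diam}X\le\eta$. Put

$$Y=(1-\tau)X+\tau c^0,\qquad Z'=(1-\tau)Z+\tau c^0,$$

and let $J\ge\max\{J_0,J(Y)\}$. Take $a\in Z$ and $x\in X$ with $\operatorname{dist}(x,Z)\ge\eta$. Applying (20) to the point $(1-\tau)x+\tau c^0$ gives

$$(1-\tau)\langle F_J(a),x-a\rangle\ge\tau\langle F_J(a),a-c^0\rangle\ge-\tau H.$$

For $c=(1-\tau)a+\tau c^0$, Lemma 7(ii) now yields

$$\langle F_J(x),x-c\rangle=(1-\tau)\langle F_J(x),x-a\rangle+\tau\langle F_J(x),x-c^0\rangle\ge(1-\tau)\Theta_J(x)-2\tau H\ge\chi.\qquad\square$$

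**Theorem 1.** *Let $A$, $b$ and the nonempty box $\mathcal B$ be arbitrary, let $\{\sigma_j\}$ satisfy (7), and let $j_k\to\infty$. For every $x^0\in\mathcal B$, the sequence (13) converges to a point $x^*\in\mathcal L$, and $p^k\to[x^*;r^*]$. In particular, this holds for every infinite run of Algorithm 3 with positive steering parameters and $\beta_k\to0$.*

*Proof.* By Lemmas 6 and 9, the set $\Omega$ of limit points of $\{x^k\}$ is a nonempty compact subset of $\mathcal L$. Take $X=\operatorname{conv}\Omega$ and $V=\operatorname{span}(X-X)$.

As in Opial's argument [9], it suffices to prove that $U_k(c)$ converges for each $c\in\operatorname{ri}X$. Indeed, any $a,a'\in\Omega$ then satisfy $\|a-c\|=\|a'-c\|$ for all such $c$, and letting $c\to a$ gives $a'=a$.

Choose $a^k\in\Omega$ nearest to $x^k$, so that $x^k-a^k\to0$. By Lemma 6 and the nonexpansiveness of $z_t$,

$$h^k(c)=a^k-c+o(1),\qquad z_t(x^k)-h^k(c)=c+z_t(a^k)-a^k+o(1), \tag{21}$$

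as $k\to\infty$, uniformly in $t\ge0$ and $c\in X$. Also $\|z_t(a^k)-a^k\|\le\epsilon_t\|r^*\|$. Hence, given a compact set $Y\subset\operatorname{ri}X$ and any sufficiently large fixed $J$, conditions (17) and (18) hold for all $c\in Y$ once $k$ is large enough.

*Case 1: $\sum_k\Pi_{j_k}<\infty$.* For fixed $c\in\operatorname{ri}X$, (18) gives $U_{k+1}(c)\le U_k(c)+O(\Pi_{j_k})$. Thus the nonnegative sequence $U_k(c)$ converges.

*Case 2: $\sum_k\Pi_{j_k}=\infty$.* Let $Z$ be given by Lemma 10. We first show that $\Omega\subset Z$.

Fix $\eta>0$, take the corresponding $Z'$ and $\chi$, and fix a sufficiently large $J$. Put $\Delta_k=\min_{c\in Z'}U_k(c)^{1/2}$. Then

$$|\Delta_k-\operatorname{dist}(a^k,Z)|\le\eta+o(1),\qquad\Delta_{k+1}-\Delta_k\to0.$$

Suppose that $k$ is large and $\Delta_k\ge3\eta$, so that $\operatorname{dist}(a^k,Z)\ge\eta$. Lemma 10, (21) and the Lipschitz continuity of $F_J$ give $\langle F_J(x^k),h^k(c)\rangle\ge\chi/2$ for all $c\in Z'$. Using (18) at a point $c$ that attains $\Delta_k$, we find

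$$\Delta_{k+1}^2\le\Delta_k^2-\chi\Pi_{j_k}.$$

Because the series diverges, $\Delta_k<3\eta$ infinitely often. For large $k$, $\Delta_k$ decreases whenever it is at least $3\eta$, and its increments tend to zero. Therefore $\limsup\Delta_k\le3\eta$ and $\limsup\operatorname{dist}(a^k,Z)\le4\eta$. Since $\eta$ is arbitrary, $\Omega\subset Z$.

By Lemma 7(iii), the vector $\zeta^t=z_t(a)-a$ is now the same for all $a\in\Omega$. If $i\in I_V$, the $i$-th coordinate is nonconstant on $\Omega$, and the same lemma gives $G_t(a)_i=0$. In other words,

$$l_i\le a_i+\zeta^t_i\le u_i\qquad(a\in\Omega,\ i\in I_V,\ t\ge0).$$

For $c\in\operatorname{ri}X$ and $i\in I_V$ we have $\min_{a\in\Omega} a_i<c_i<\max_{a\in\Omega} a_i$. So $c_i+\zeta_i^t$ lies inside $[l_i,u_i]$ with a positive margin independent of $t$. By (21), condition (17) holds with $J=0$ for all large $k$. Thus $U_k(c)$ is eventually nonincreasing, and it converges.

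For the last assertion, Lemma 5 gives $\sigma_{j_k}\le\beta_k\to0$. When all $\sigma_j$ are positive, this forces $j_k\to\infty$. $\square$

If some $\sigma_j$ vanish, (11) alone does not force $j_k\to\infty$, and this has to be required of the algorithm.

### 3.2. Rate of convergence and cost

Put $E_k=f(x^k)-f^*$. Lemmas 3 and 4 turn the infeasibility measured in (12) into a bound on the error in the objective of (3). From there, the linear rate follows the error bound pattern of Luo and Tseng [8].

**Theorem 2.** *Consider an infinite run of Algorithm 3 with a slow steering sequence, any $\gamma>0$ and any positive $\beta_k$. Define*

$$\Gamma=\max\Big\{1,\ \frac{3\gamma(1+\|A\|^2)}{\lambda^3}\Big\},\qquad\omega=1-\frac{\mu}{(1+\mu)\Gamma}<1.$$

*Then*

(i) $E_{k+1}\le\omega E_k$ *for every $k\ge0$;*

(ii) *$x^k$ converges to a point $x^*\in\mathcal L$, and*

$$\|x^k-x^*\|\le\frac{\sqrt{E_k}}{1-\sqrt\omega}\le\frac{\sqrt{E_0}}{1-\sqrt\omega}\,\omega^{k/2};$$

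(iii) *for all large $k$, $x_i^k=x_i^*$ whenever $(A^Tr^*)_i\ne0$, and $E_k\le\|A\|^2\delta_k^2$.*

*Proof.* Write $s_k=\|x^{k+1}-x^k\|$. The first inequality in (12) says that $s_k^2<E_k-E_{k+1}$. The second, together with Lemma 3, gives

$$\sigma_{j_k}^2d_k^2\le\|p^{k+1}-y_{j_k}\|^2\le\gamma\|p^{k+1}-p^k\|^2\le\gamma(1+\|A\|^2)s_k^2. \tag{22}$$

By Lemma 4(ii), $f(x^{k+1})+s_k^2-d_k^2\le\Gamma s_k^2$. Lemma 1(iii) then yields

$$E_{k+1}\le\frac{E_k}{1+\mu}+(\Gamma-1)(E_k-E_{k+1}),$$

which is (i). Summing the bounds $s_i\le\sqrt{E_i}\le\omega^{(i-k)/2}\sqrt{E_k}$ over $i\ge k$ proves (ii).

For (iii), suppose first that $r^*\ne0$. Since $d_k\ge\|r^*\|$, (22) gives $\sigma_{j_k}\to0$. Also $q^k-\hat p^k\to[0;-r^*]$. By Lemma 4(iii),

$$\sigma_{j_k}^{-1}M(y_{j_k}-p^{k+1})\to[0;-r^*].$$

The vector $[\mathbf e_i;A\mathbf e_i]$ is orthogonal to all the normals except $\mathbf n_{m+i}$. Taking the inner product with it gives

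$$\sigma_{j_k}^{-1}w_{m+i}\big(z_{j_k}(x^k)-x^{k+1}\big)_i\to-(A^Tr^*)_i .$$

If this limit is nonzero, then (13) shows that $x_i^{k+1}\in\{l_i,u_i\}$ for large $k$. By convergence, $x_i^k=x_i^*$ eventually.

Thus $\langle A^Tr^*,x^k-x^*\rangle=0$ for large $k$, and this is trivially true if $r^*=0$. Consequently $E_k=\|Ax^k-b-r^*\|^2\le\|A\|^2\delta_k^2$. $\square$

The proof uses neither (11) nor the minimality of $j_k$. For slow sequences, condition (11) can therefore be dropped.

We now count inner iterations. Let $N_k=j_0+\dots+j_k$ be the number performed by the time $x^k$ is replaced. The experiments in [11] use $\sigma_j=1/(j+1)$ and $\beta_k=1/(k+1)$.

**Theorem 3.** *Consider an infinite run of Algorithm 3 with $\sigma_j=1/(j+1)$, $\gamma>0$ and $\beta_k\ge1/(k+1)$.*

(i) *If $r^*\ne0$, there are constants $c_1,c_2>0$, depending on the run, such that*

$$\frac{c_1}{N_k}\le\operatorname{dist}(x^k,\mathcal L)\le\|x^k-x^*\|\le\frac{c_2}{N_k}\qquad(k\ge0).$$

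(ii) *If $r^*=0$, an iterate with $\|x^k-x^*\|\le\varepsilon$ is reached within $O(\log^2(1/\varepsilon))$ inner iterations. If $\beta_k\equiv1$, then $O(\log(1/\varepsilon))$ suffice.*

*Proof.* By Lemma 1,

$$\|p^k-\hat p^k\|\ge\delta_k-\delta(\hat x^k)\ge(1-\rho)\delta_k,\qquad\|p^k-q^k\|^2\ge d_k^2+(1-\rho)^2\delta_k^2.$$

By Lemma 4, for every $j\ge1$,

$$\begin{aligned}\|P^r(y_j)-q^k\|^2&\le d_k^2+K\sigma_j^2d_k^2,\\ \|P^r(y_j)-y_j\|&\le(\sqrt K+2/\lambda)\sigma_jd_k,\\ \|P^r(y_j)-p^k\|&\ge(1-\rho)\delta_k-\sqrt K\sigma_jd_k .\end{aligned}$$

Hence there is $c_0>0$, independent of $k$, such that (12) holds whenever $\sigma_jd_k\le c_0\delta_k$. With Lemma 5 this gives

$$j_k\le\max\{1,\ 1/\beta_k,\ d_k/(c_0\delta_k)\}. \tag{23}$$

If $r^*=0$, then $d_k\le\delta_k$. So $j_k=O(k+1)$, and $j_k=O(1)$ when $\beta_k\equiv1$. Part (ii) follows from Theorem 2(ii).

Let $r^*\ne0$. By Theorem 2 and $\delta_k>0$, the three sequences $d_k$, $(k+1)\sqrt{E_k}$ and $\sqrt{E_k}/\delta_k$ are bounded. So (23) gives $j_k=O(E_k^{-1/2})$. Since $E_i^{-1/2}\le\omega^{(k-i)/2}E_k^{-1/2}$ for $i\le k$, we get $N_k=O(E_k^{-1/2})$. Theorem 2(ii) now gives the upper bound in (i). The lower bound follows from (22):

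$$\frac{\|r^*\|}{2N_k}\le\sigma_{j_k}d_k\le\sqrt{\gamma(1+\|A\|^2)E_k}=O(\delta_k).\qquad\square$$

## 4. A Test Problem

We show analytically that the upper constant in (8) is the best possible. The sequence $\sigma_j=\alpha/(j+\alpha)$ has $1/\sigma_j-1/\sigma_{j-1}=1/\alpha$, and it meets all the requirements of [11] for every $\alpha>0$. Take

$$A=\begin{pmatrix}1\\2\end{pmatrix},\qquad b=\begin{pmatrix}-2\\1\end{pmatrix},\qquad\mathcal B=[-\tfrac1{10},10],\qquad w_1=w_2=w_3=\tfrac13. \tag{24}$$

Here $f(x)=5x^2+5$, the unique solution is $x^*=0$, and $\hat x=x/6$.

**Theorem 4.** *Let $0<\alpha<1$, $\sigma_j=\alpha/(j+\alpha)$, $\beta_k=1/(k+1)$ and $\gamma>0$. For problem (24) and every sufficiently small $x^0>0$, Algorithm 3 does not terminate, and there is $c>0$ such that*

$$x^k\ge c\,(k+1)^{-\alpha/(1-\alpha)}\qquad(k\ge0).$$

*Consequently, with these $\beta_k$, the steering sequence $\alpha/(j+\alpha)$ guarantees linear convergence for all problems and starting points if and only if $\alpha\ge1$.*

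*Proof.* Let $0\le x\le1$. Since $|z_t(x)-x/6|\le d\le\sqrt{10}$, the upper bound is never violated, and so $G_t(x)\le0$. By Lemma 2 there is $J\ge2$ such that $G_t(x)=0$ for all $t\ge J$ and all these $x$. A direct computation gives

$$z_1(0)=-\frac1{5(1+\alpha)}<-\frac1{10}.$$

Thus $G_1(0)<0$, and $F_j(0)<0$ for $j\ge2$.

The vector $\mathbf t=(1,1,2)^T$ is orthogonal to $\mathbf n_1$ and $\mathbf n_2$. By (15),

$$\langle y_j(x),\mathbf t\rangle=x-\Pi_jF_j(x). \tag{25}$$

For $j\ge J$ we have $\langle P^r(y_j),\mathbf t\rangle=6z_j$. Moreover, since $\kappa_j=O(1/j)$,

$$\|P^r(y_j)-y_j\|\le\lambda^{-1/2}\operatorname{dist}(y_j,C)=O(1/j).$$

Hence, uniformly in $x\in[0,1]$,

$$6z_j(x)=x-\Pi_jF_J(x)+O(1/j).$$

The product $\Pi_j=\prod_{t=1}^j t/(t+\alpha)$ has exact order $j^{-\alpha}$, and $F_J$ is continuous. So there are $J_1\ge J$, $\bar x\in(0,1]$ and $c_3>0$ such that

$$z_j(x)\ge x/6+c_3j^{-\alpha},\qquad z_{j+1}(x)-z_j(x)=O(1/j)\qquad(j\ge J_1,\ 0\le x\le\bar x). \tag{26}$$

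Next we exclude early acceptance. Let $p^*=[0;r^*]$. We have $y_1(0)\ne p^*$ because $z_1(0)\ne0$. For $j\ge2$, (25) gives $\langle y_j(0),\mathbf t\rangle>0=\langle p^*,\mathbf t\rangle$, so again $y_j(0)\ne p^*$. On the other hand, if (12) holds at $x>0$, then $|P_{\mathcal B}(z_j(x))|<x$, and hence $\|y_j(x)-p^*\|=O(x)$. By continuity, after decreasing $\bar x$, no index $j\le J_1$ is acceptable at any $x\in(0,\bar x]$.

Take $x^0\in(0,\bar x]$. By induction, $j_k>J_1$ and

$$0<c_3j_k^{-\alpha}\le x^{k+1}<x^k .$$

In particular the run is infinite. Put $\varrho_k=(x^k)^{1-1/\alpha}$. The index $j_k-1$ was rejected, and there are two possibilities.

If it violates (11), then $j_k\le k+1$ by Lemma 5. So $x^{k+1}\ge c_3(k+1)^{-\alpha}$ and $\varrho_{k+1}=O((k+1)^{1-\alpha})$.

Otherwise it violates (12). Let $z=z_{j_k-1}(x^k)>0$. The first inequality in (12) reads $(z-x^k)(6z+4x^k)<0$, so its failure means $z\ge x^k$. Failure of the second implies $|z-x^k|=O(1/j_k)$. In both cases (26) gives

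$$x^k-x^{k+1}=O(1/j_k)=O\big((x^{k+1})^{1/\alpha}\big).$$

By the mean value theorem, $\varrho_{k+1}\le\varrho_k+O(1)$.

Together the two possibilities give $\varrho_k=O(k+1)$, which is the stated bound. For $\alpha\ge1$ the steering sequence is slow, and Theorem 2 applies. $\square$

For $\alpha\le1/2$, this example has $\sum_kx^k=\infty$. Hence the projection errors $x^{k+1}-\hat x^k=x^{k+1}-x^k/6$ are not summable, although every step passes the acceptance test. So Theorem 1 covers actual runs of BIOP to which the summable error theory does not apply.

## 5. Conclusions

The iterates of BIOP converge for rank deficient matrices and unbounded boxes whenever the number of inner iterations tends to infinity. The reason is that the truncation errors along the solution set come from monotone maps, so they need not be summable.

For slow steering sequences, the infeasibility of an inner iterate certifies its accuracy. The test (12) then gives a global linear rate, and (11) is unnecessary. The usual sequence $1/(j+1)$ lies on the boundary of this class, and linear convergence can fail immediately beyond it.

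With the usual parameters, the linear outer rate on inconsistent problems is paid for by longer inner runs, and the error has exact order $1/N_k$. A better order in terms of total work would require changing the inner iteration, its parameters or the acceptance test.

## References

[1] R. Aharoni, Y. Censor and Z. Jiang, *Finding a best approximation pair of points for two polyhedra*, Computational Optimization and Applications, **71** (2018), 509–523.

[2] H. Attouch, J. Bolte and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods*, Mathematical Programming, **137** (2013), 91–129.

[3] P. Barros, V. Guigues, R. Behling and L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451 (2026).

[4] Y. Censor, *Computational acceleration of projection algorithms for the linear best approximation problem*, Linear Algebra and its Applications, **416** (2006), 111–123.

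[5] Y. Censor, R. Mansour and D. Reem, *The alternating simultaneous Halpern–Lions–Wittmann–Bauschke algorithm for finding the best approximation pair for two disjoint intersections of convex sets*, arXiv:2304.09600 (2024 version).

[6] P. Hartman and G. Stampacchia, *On some non-linear elliptic differential-functional equations*, Acta Mathematica, **115** (1966), 271–310.

[7] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, Journal of Research of the National Bureau of Standards, **49** (1952), 263–265.

[8] Z.-Q. Luo and P. Tseng, *Error bounds and convergence analysis of feasible descent methods: a general approach*, Annals of Operations Research, **46** (1993), 157–178.

[9] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bulletin of the American Mathematical Society, **73** (1967), 591–597.

[10] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM Journal on Control and Optimization, **14** (1976), 877–898.

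[11] H. Scolnik, N. Echebest and M. T. Guardarucci, *On the incomplete oblique projections method for solving box constrained least squares problems*, Optimization Online, preprint 2013/09/4025 (2013).

[12] H. D. Scolnik, N. Echebest, M. T. Guardarucci and M. C. Vacchino, *Incomplete oblique projections for solving large inconsistent linear systems*, Mathematical Programming, **111** (2008), 273–300.

[13] M. V. Solodov and B. F. Svaiter, *A hybrid projection-proximal point algorithm*, Journal of Convex Analysis, **6** (1999), 59–70.
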